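# Exact limits of density estimation for α-mixing samples and the role of binning

Claude

*Autonomous unpublished manuscript*

**Keywords:** α-mixing; frequency polygon; histogram; metric entropy; minimax rate

**Mathematical Subject Classification:** 62G07; 62G20; 60G10

Frequency polygons keep their independent-sample rates under sufficiently fast polynomial α-mixing. This paper shows that general density models do not, and determines the loss. Consider stationary samples with $\alpha(k)\le Ak^{-\lambda}$, $\lambda>1$. The number $n$ of observations needed, in the worst case, to estimate one of $N$ given densities to $L_1$ accuracy $\varepsilon\le1/4$ with probability $3/4$ satisfies
$$(\log_2n)^2\sim(\log_2\varepsilon^{-2})^2+\frac2\lambda\log_2N\qquad\text{as }N/\varepsilon\to\infty.$$
The lower bound applies to all estimators, even for pairwise independent observations. Under β-mixing at the same rate, $O(\varepsilon^{-2}\log N)$ observations suffice. It follows that, among models with the metric entropy of a Hölder ball, the worst minimax rate under α-mixing is logarithmic. Binning limits the loss. At fixed accuracy, $\exp\{O(\sqrt{\log m})\}\log N$ observations suffice for densities that are constant on $m$ common bins, and the order $\sqrt{\log m}$ is sharp.

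## 1. Introduction

A density estimator is useful for time series only if its guarantees survive dependence. For estimators built from bin counts, the evidence is reassuring. Scott [18] analyzed the frequency polygon for independent data, and Carbon, Garel and Tran [7] treated α-mixing data. Wang, Huang and Shen [20] recently obtained the independent-sample rate of uniform convergence in probability. They assume a Lipschitz density, bounded joint densities, and mixing coefficients with a sufficiently high polynomial rate of decay.

Such results raise a broader question. Is a polynomially α-mixing sample worth about as much as an independent one, or does binning make it appear so?

For independent data, attainable rates are controlled by the size of the model. One can select among $N$ densities to accuracy $\varepsilon$ with $O(\varepsilon^{-2}\log N)$ observations, so every model with metric entropy $O(\varepsilon^{-1/s})$ can be estimated at rate $n^{-s/(2s+1)}$. See Le Cam [11], Yatracos [22] and Birgé [4]. Related results hold under φ-mixing [16] and β-mixing [19], where Berbee's coupling [3] is available.

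Under polynomial α-mixing, the usual moment and tail inequalities [1, 14] control only polynomially many averages at once. Bradley's coupling [5] applies to data in $m$ bins, but requires gaps of order $m^{1/(2\lambda)}$. Median-of-means methods under α-mixing are studied in [12]. To our knowledge, the literature does not decide whether the restriction on model size belongs to these methods or to the estimation problem itself.

**Definition 1.1** (Rosenblatt [15]). *For a sequence $\{X_i\}$, let*
$$\alpha(k)=\sup_j\ \sup_{B\in\sigma(X_i,\,i\le j),\ B'\in\sigma(X_i,\,i\ge j+k)}|P(B\cap B')-P(B)P(B')|.$$
*The sequence is α-mixing if $\alpha(k)\to0$. The supremum of the correlations between square-integrable variables measurable with respect to these σ-fields is denoted by $\rho(k)$. Thus $\alpha(k)\le\rho(k)$.*

If $\upsilon_j$ is the number of observations in $[(j-1)b_n,jb_n)$, the frequency polygon $f_n$ is the piecewise linear function with value $\upsilon_j/(nb_n)$ at $(j-1/2)b_n$.

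We prove three main results for $\alpha(k)\le Ak^{-\lambda}$ with $\lambda>1$. The first gives the exact asymptotics of the logarithm of the worst-case sample size for models of a given size. The second is a maximal inequality for bin counts which, at fixed accuracy, replaces the factor $m^{1/(2\lambda)}$ by $\exp\{O(\sqrt{\log m})\}$. The third shows that no estimator can improve the order of this exponent.

Section 2 states the assumptions and results. Section 3 contains five lemmas, and Section 4 proves the main results.

We write $\lg=\log_2$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $A$, $\lambda$ and parameters declared fixed.

## 2. Assumptions and main results

### 2.1. Assumptions

Fix $A>0$ and $\lambda>1$.

(A1) $\{X_i,i\ge1\}$ is strictly stationary, and $X_1$ has a density $f$ on $\mathbb R$.

(A2) $\alpha(k)\le Ak^{-\lambda}$ for all $k\ge1$.

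For a class $\mathcal F$ of densities, let $n(\mathcal F,\varepsilon)$ be the least $n$ for which some estimator $\hat f$ based on $X_1,\dots,X_n$ satisfies
$$P(\|\hat f-f\|_1\le\varepsilon)\ge3/4$$
for every sequence obeying (A1)–(A2) with $f\in\mathcal F$. The minimax rate in probability is
$$e_n(\mathcal F)=\inf\{\varepsilon:n(\mathcal F,\varepsilon)\le n\}.$$

For $x\in[0,1)$ with binary digits $x_1,x_2,\dots$, let $r_v(x)=(-1)^{x_v}$ be the Rademacher functions. For a finitely supported binary vector $\theta$, let $w_\theta=\prod_vr_v^{\theta_v}$ be the Walsh functions. Densities written in terms of these functions vanish outside $[0,1)$.

**Remark 2.1.** Condition (A2) covers the range $\lambda\ge2$ used in [20]. Our upper bounds require no moment condition and no condition on joint densities.

### 2.2. Main results

For $N\ge2$ and $0<\varepsilon\le1/4$, put
$$T=T(N,\varepsilon)=\Big\{\lg^2(\varepsilon^{-2})+\frac2\lambda\lg N\Big\}^{1/2},\qquad \mathcal R(N,\varepsilon)=\{1+3\varepsilon r_v:1\le v\le N\}.$$

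**Theorem 2.2.** *As $N/\varepsilon\to\infty$,*
$$\lg\sup_{|\mathcal F|\le N}n(\mathcal F,\varepsilon)=(1+o(1))\,T(N,\varepsilon).\tag{2.1}$$
*The same asymptotics hold for the class $\mathcal R(N,\varepsilon)$, even if only pairwise independent sequences are admitted.*

At fixed accuracy, therefore, $n$ observations suffice to select among $2^{(\lambda/2+o(1))\lg^2n}$ arbitrary densities, and in general among no more.

Let $H(\mathcal F,\varepsilon)$ be the binary logarithm of the least number of densities forming an $\varepsilon$-net of $\mathcal F$ in $L_1$.

**Corollary 2.3.** *Fix $s,h>0$.*

(1) *If $H(\mathcal F,\varepsilon)=O(\varepsilon^{-1/s})$, then $e_n(\mathcal F)=O((\ln n)^{-2s})$.*

(2) *If $H(\mathcal F,\varepsilon)\le(h+o(1))\lg^2(1/\varepsilon)$, then $e_n(\mathcal F)\le n^{-1/\sqrt{4+2h/\lambda}+o(1)}$.*

*The order in* (1) *and the exponent in* (2) *are attained by classes satisfying the respective entropy conditions, even for pairwise independent sequences.*

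**Remark 2.4.** Neither loss occurs when (A2) is imposed on the β-mixing coefficients. Take $C\ln N$ blocks of length $C\varepsilon^{-2}$, separated by gaps of the same length. Berbee's coupling makes the blocks independent after changing a small expected fraction of them. Medians of block means then estimate $N$ bounded expectations simultaneously, and Lemma 3.3 below gives sample size $O(\varepsilon^{-2}\ln N)$.

The frequency polygon also escapes the loss. Consider densities supported in $[0,1]$ that lie in an $s$-Hölder ball on $\mathbb R$, with $s\le2$. This class has entropy $O(\varepsilon^{-1/s})$. Under (A1)–(A2), $\sum_j\operatorname{Var}\upsilon_j\le Cn$ (see [14], or Lemma 3.1). Hence $E\|f_n-f\|_1=O(b_n^s+(nb_n)^{-1/2})$, which gives the rate $n^{-s/(2s+1)}$. Corollary 2.3 shows that the size of the model cannot explain this rate.

The next theorem describes the protection that binning gives to an arbitrary model.

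**Theorem 2.5.** *Suppose that* (A1)–(A2) *hold. Partition $\mathbb R$ into $m$ measurable bins, and let $g_1,\dots,g_N:\mathbb R\to[-1,1]$, $N\ge2$, be constant on each bin. If $G=n/\ln N\ge2$, then*
$$E\max_{v\le N}\Big|\frac1n\sum_{i=1}^ng_v(X_i)-Eg_v(X_1)\Big|\le C\Big(\frac1{\ln G}+\frac{\ln m}{\ln^2G}\Big).\tag{2.2}$$
*Consequently, if $\mathcal F$ consists of $N$ densities that are constant on each bin, then for $0<\varepsilon\le1$,*
$$n(\mathcal F,\varepsilon)\le\exp\big\{C\big(\varepsilon^{-1}+\sqrt{\varepsilon^{-1}\ln m}\big)\big\}\ln N,\tag{2.3}$$
*with an estimator that uses only the bin counts.*

For $0<\gamma\le1$, let
$$\mathcal W(d,\gamma)=\{1+\gamma w_\theta:\theta\in\mathbb F_2^d\setminus\{0\}\}.$$
This class consists of $2^d-1$ histograms on $m=2^d$ equal bins.

**Theorem 2.6.** *There is $c>0$ such that, for all sufficiently large $d$ and all $0<\gamma\le1$,*
$$n(\mathcal W(d,\gamma),\gamma/3)>2^{c\sqrt d}.$$
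*In particular, $\lg n(\mathcal W(d,1),1/3)\asymp\sqrt d$, and the order $\sqrt{\ln m}$ in* (2.3) *cannot be reduced.*

For $\mathcal W(d,1)$, only $O(d)$ independent observations are needed. A similar gap occurs for one fixed convex class. Let $|\theta|$ be the position of the last nonzero coordinate of $\theta$, and put
$$\mathcal B_s=\Big\{1+\sum_{\theta\ne0}c_\theta w_\theta:\ \sum_{\theta\ne0}|\theta|^s|c_\theta|\le1\Big\}.$$

**Corollary 2.7.** *For fixed $s>0$, we have $e_n(\mathcal B_s)\asymp(\ln n)^{-2s}$. For independent samples, the rate is $O(n^{-1/8}+n^{-s/4})$.*

**Remark 2.8.** The lower bounds use very fine step densities, so they do not conflict with the Lipschitz results of [20]. Pairwise independence is claimed only in Theorem 2.2 and Corollary 2.3. We do not claim that the dependence on $\varepsilon$ in (2.3), or the constant in Theorem 2.6, is optimal.

## 3. Lemmas

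The first lemma is known; see Dehling and Philipp [8].

**Lemma 3.1.** *Let $U,V$ take finitely many values in a real Hilbert space, and let their σ-fields have α-mixing coefficient at most $a$. Then*
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le8a\,\|U\|_\infty\|V\|_\infty.$$
*In particular, if $U,V$ are random subsets of a finite set, with $|U|,|V|\le M$ and $\max_vP(v\in V)\le p$, then*
$$E|U\cap V|\le(p+8a)M.\tag{3.1}$$

*Proof.* Put $a_{ij}=P(U=u_i,V=v_j)-P(U=u_i)P(V=v_j)$. For all signs $s_i,t_j$ we have $|\sum a_{ij}s_it_j|\le4a$. Grothendieck's inequality [13] states that replacing the signs by vectors in the unit ball, and their products by inner products, increases such a maximum by a factor less than 2. This proves the first assertion. Applying it to indicator vectors gives (3.1). □

Inequality (3.1) says that two separated stretches of data share only a small fraction of their errors. We apply it at every time scale, using a recursive median as in [17].

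**Lemma 3.2.** *Fix $0<\eta\le1/2$. Suppose that $T=T(N,\varepsilon)$ is sufficiently large and $n\ge2^{(1+6\eta)T}$. There is a rule assigning a statistic $\hat E(g)$ to each measurable $g:\mathbb R\to[-1,1]$ such that, under* (A1)–(A2), *for any $N$ such functions,*
$$P\Big(\max_{v\le N}|\hat E(g_v)-Eg_v(X_1)|>\varepsilon\Big)\le1/4.$$

*Proof.* Fix an integer $q\ge3$ with $(q-2)/(q+1)\ge1-\eta$. Put
$$b=2^q,\quad u=\lg\varepsilon^{-2},\quad\ell_0=\lceil2^{u+\eta T}\rceil,\quad\ell_j=(2b)^j\ell_0,\quad a_j=(A+1)\ell_j^{-\lambda}.$$
A block of level $j$ is a time interval of length $\ell_j$. Divide a block of level $j+1$ into $2b$ equal intervals, and call the odd-numbered ones its children. At level 0, estimate $Eg(X_1)$ by the block average. At higher levels, take the lower median of the children's estimates.

For a block $I$, let $B(I)$ be the set of indices $v$ for which the error exceeds $\varepsilon$. Every element of $B(I)$ belongs to the corresponding sets of at least $b/2$ children.

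*Step 1: a single index.* Let $p_j=\max_vP(v\in B(I))$ at level $j$. Summability of the mixing coefficients and Chebyshev's inequality give $p_0\le C2^{-\eta T}$. An error requires errors in at least two children, so
$$p_{j+1}\le b^2(p_j^2+a_j).$$
With $y_j=2b^2p_j$ and $z_j=4b^4(2b)^\lambda a_j$, this implies $y_{j+1}\le\max(y_j^2,z_{j+1})$. For large $T$, we have $z_j^2\le z_{j+1}$ for all $j$, and $y_0\le2^{-\eta T/2}$. Thus $y_j\le\max(y_0^{2^j},z_j)$.

Fix $j_0$ with $2^{j_0}\eta\ge4\lambda$. Since $\lg\ell_{j_0}\le u+2\eta T\le2T$, we obtain $y_{j_0}\le z_{j_0}$. Induction gives
$$p_j+8a_j\le C_1\ell_j^{-\lambda},\qquad j\ge j_0.$$

*Step 2: the number of erroneous indices.* Put
$$\delta=\frac1{4b^2},\quad\delta'=\frac{\delta}{b\,2^{b+1}},\quad\kappa_j=\frac{C_1\ell_j^{-\lambda}}{\delta'},\quad M_{j_0}=N,\quad M_{j+1}=2^b\kappa_j^{q-2}M_j.$$
We show that $P(|B(I)|>M_j)\le\delta$ at every level $j\ge j_0$. This is trivial for $j_0$. Assume it for $j$, and consider a block $I$ of level $j+1$ with children $I_1,\dots,I_b$.

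Call $I_i$ large if $|B(I_i)|>M_j$. Set $U_i=\varnothing$ if $I_i$ is large, and $U_i=B(I_i)$ otherwise. Two or more children are large with probability at most $b^2(\delta^2+a_j)\le\delta/2$. Outside this event,
$$B(I)\subset\bigcup_{|S|=b/4}U_S,\qquad U_S=\bigcap_{i\in S}U_i.$$
For $|S|=2^k$, we claim that
$$P(|U_S|>\kappa_j^kM_j)\le(2^k-1)\delta'.\tag{3.2}$$
The case $k=0$ is clear. For $k\ge1$, split $S$ into its earlier and later halves. Replace the intersection over either half by the empty set if its size exceeds $\kappa_j^{k-1}M_j$. The two resulting sets depend on observations separated by at least $\ell_j$. By (3.1) and Markov's inequality, their intersection has more than $\kappa_j^kM_j$ elements with probability at most $\delta'$. This proves (3.2) by induction.

Taking $k=q-2$ and summing over the at most $2^b$ sets $S$ completes the induction on $j$.

*Step 3: no error survives.* Put $x_j=\lg\ell_j$, so that $x_{j+1}-x_j=q+1$. Let $J$ be the first index with $x_J\ge(1+5\eta)T$. For large $T$, we have $J>j_0$ and $\ell_J\le n$. Summing the recursion gives
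$$\lg M_J\le\lg N-\frac{q-2}{q+1}\,\frac\lambda2(x_J^2-x_{j_0}^2)+CT.$$
Now $x_J^2-x_{j_0}^2\ge T^2-u^2+6\eta T^2$ and $\lg N=\lambda(T^2-u^2)/2$. Hence
$$\lg M_J\le-\lambda\eta T^2+CT<0.$$
The estimate from one block of level $J$ therefore has the required property. □

The next selection rule is standard; compare [4, 22]. Only $N-1$ comparisons need to be accurate, which matters for the constant in (2.1).

**Lemma 3.3.** *Let $f_1,\dots,f_N$ be densities. Suppose that an estimate $\hat E(g)$ is given for each $g=\operatorname{sign}(f_v-f_w)$, $v<w$. One can select $\hat v$ so that the following holds. If all estimates involving an index $v_0$ are within $\varepsilon$ of $\int gf$, then*
$$\|f_{\hat v}-f\|_1\le3\|f_{v_0}-f\|_1+2\varepsilon.$$

*Proof.* Say that $w$ beats $v$ if, for the function $g$ of this pair, $\int gf_w$ is at least as close to $\hat E(g)$ as $\int gf_v$. Let $D(v)$ be the largest value of $\|f_v-f_w\|_1$ over those $w$ that beat $v$, or zero if there are none. Choose $\hat v$ to minimize $D$.

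Since $|\int g(f_v-f_w)|=\|f_v-f_w\|_1$, we have $D(v_0)\le2(\varepsilon+\|f_{v_0}-f\|_1)$. If $\hat v\ne v_0$, one of them beats the other. Thus $\|f_{\hat v}-f_{v_0}\|_1\le D(v_0)$, and the result follows. □

For the lower bound in Theorem 2.2, we need fair signs that occasionally imitate biased ones.

**Lemma 3.4.** *Fix $\lambda'>\lambda$. There are constants $L_*$ and $C$ with the following property. For $0<\gamma\le1$, put $L=\max(\lceil\gamma^{-2}\rceil,L_*)$. There is a stationary, pairwise independent sequence $\{\xi_t\}$ of fair signs with $\rho(k)\le Ak^{-\lambda}$. For $n\ge L$, the law of $(\xi_1,\dots,\xi_n)$ dominates $\pi_n$ times the law of independent signs with mean $\gamma$, where*
$$\lg(1/\pi_n)\le\frac{\lambda'}2(\lg^2n-\lg^2L)+C\lg n.\tag{3.3}$$

*Proof.* We choose a large integer $L_*\ge3$ first and a small $\delta>0$ afterwards. Put $K=2\lambda'+4$ and
$$\Phi(x)=K\lg x+\frac{\lambda'}2(\lg^2x-\lg^2L),\qquad x\ge L.$$
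This function is increasing and concave. Partition $\mathbb Z$ into cycles by a stationary renewal process whose cycle length $\tau$ satisfies
$$q(l):=P(\tau>l)=\delta\,2^{-\Phi(\max(l,L))}\quad(l\ge1),\qquad q(0)=1.$$
Write $p(l)=P(\tau=l)$ and $\mu=E\tau$. Since $q(l)\le\delta\max(l,L)^{-K}$ for $l\ge1$, we have $1\le\mu\le2$ for small $\delta$.

Give each cycle an independent copy of the mark
$$\omega_t=\operatorname{sign}\sin\{2\pi(U+tV)\},\qquad t\in\mathbb Z,$$
where $U,V$ are independent and uniform on $[0,1]$. A mark is a stationary, pairwise independent sequence of fair signs. Given the cycles and marks, let the $\xi_t$ be independent with means $\gamma\omega_t$, using the mark of the cycle containing $t$. Then $\{\xi_t\}$ is stationary, centered and uncorrelated. Being sign-valued, it is pairwise independent.

A mark equals 1 throughout $1,\dots,n$ with probability at least $1/(16n)$. We may therefore take $\pi_n=q(n)/(32n)$, which gives (3.3).

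It remains to bound $E(FG)$ when $F$ and $G$ are centered functions, with unit variance, of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge k}$ respectively.

*Times 0 and $k$ lie in the same cycle.* Let $a\ge1$ count the positions from the start of the cycle of 0 through time 0. Let $b\ge1$ count those from $k$ through the end of its cycle. Define
$$F_a^2=E_\omega\{E(F\mid a,\omega)^2\},\qquad G_b^2=E_\omega\{E(G\mid b,\omega)^2\},$$
where $\omega$ is the mark of the relevant cycle. The value $a$ has probability $q(a-1)/\mu$, so
$$\sum_aq(a-1)F_a^2\le\mu,\qquad\sum_bq(b-1)G_b^2\le\mu.\tag{3.4}$$
By conditional independence, the contribution to $E(FG)$ is at most, in absolute value,
$$\frac1\mu\sum_{a,b\ge1}p(x+1)F_aG_b,\qquad x=a+b+k-2.\tag{3.5}$$

Suppose first that $a,b>L$. Concavity gives $\Phi(a-1)+\Phi(b-1)\le2\Phi(x/2)$. Moreover, $\Phi(x)-\Phi(x/2)\ge\lambda'\lg x$ and $p(x+1)\le Cq(x)(\ln x)/x$. Hence
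$$\frac{p(x+1)^2}{q(a-1)q(b-1)}\le Cx^{-2\lambda'-2}\ln^2x.$$
At most $x$ pairs $(a,b)$ correspond to each $x$. By (3.4) and the Cauchy–Schwarz inequality, this part of (3.5) is at most $C(L+k)^{-\lambda'}\ln(L+k)$, with $C$ independent of $L_*$ and $\delta$. Fix $L_*$ so that this bound is at most $Ak^{-\lambda}/2$.

Next suppose that $a\le L$. Consider the event that each of the times $-a+1,\dots,0$ forms a cycle by itself. Its probability is $p(1)^a/\mu\ge1/4$. Relative to the law of the past given this event, the law of the past given $(a,\omega)$ has density
$$\prod_{t=-a+1}^0(1+\gamma\omega_t\xi_t).$$
The Cauchy–Schwarz inequality gives $F_a^2\le4(1+\gamma^2)^L\le C$. Together with (3.4), this yields $p(x+1)F_aG_b\le C\sqrt{q(x)}$. The case $b\le L$ is symmetric. Thus the rest of (3.5) is at most
$$C\sum_{x\ge k}x\sqrt{q(x)}\le C\sqrt\delta\,k^{-\lambda}.$$

*Times 0 and $k$ lie in different cycles.* Let $u(l)$ be the renewal probability at lag $l$, with $u(0)=1$ and $u(l)=0$ for $l<0$. Its generating function is $1/\{(1-z)Q(z)\}$, where $Q(z)=\sum_lq(l)z^l$.

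In the convolution algebra with norm $\sum_l|c_l|(1+l)^\lambda$, we have $\|Q-1\|\le C\delta$. The Neumann series gives $\|1/Q-1\|\le C\delta$. Since $u(l)$ is a partial sum of the coefficients of $1/Q$,
$$|\mu u(l)-1|\le C\delta(1+l)^{-\lambda},\qquad l\ge0.$$
For $i,j\ge0$, put
$$\phi(i)=E(F;\text{the cycle of }0\text{ ends at }i),\qquad\psi(j)=E(G;\text{the cycle of }k\text{ starts at }k-j).$$
Then $|\phi(i)|\le\sqrt{q(i)}$, $|\psi(j)|\le\sqrt{q(j)}$ and $\sum_i\phi(i)=0$. By regeneration, the contribution to $E(FG)$ equals
$$\sum_{i,j\ge0}\phi(i)\psi(j)\{\mu u(k-1-i-j)-1\}.$$
The terms with $i+j\le(k-1)/2$ contribute at most $C\delta k^{-\lambda}$. In all other terms, $\max(i,j)\ge\max(1,k/4)$, so they contribute at most $C\sqrt\delta\,k^{-\lambda}$. A sufficiently small $\delta$ completes the proof. □

The last lemma constructs a nearly independent sequence that stays in a small subspace for a long time. It uses a linear move-to-front chain, related to the walks on flags in [6]. The reduction in Step 2 follows the idea of Herz's majorization principle [9]. The resulting trade-off resembles the seed length of the pseudorandom generator in [10].

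**Lemma 3.5.** *Let $t\ge1$ and $R\ge24t$ be integers, and let $\mathbb V=\mathbb F_2^e$, $e\ge1$. Start from a uniform state $(b_1,\dots,b_R)\in\mathbb V^R$. At each step, independently draw a uniform vector $b_{R+1}$, fair bits $c_1,\dots,c_R$, and*
$$h=\min(24t+\Gamma,R+1),$$
*where $\Gamma$ is geometric on $\{1,2,\dots\}$ with success probability $1/(24t)$. Output $Y=b_h+\sum_{i<h}c_ib_i$. The next state consists of the first $R$ entries of*
$$(Y,b_1,\dots,b_{h-1},b_{h+1},\dots,b_{R+1}).$$
*Then the outputs form a stationary sequence, uniform on $\mathbb V$, with $\alpha(1)\le R^22^{-t/2}$.*

*Proof.* Given $h$ and the bits, the update on $\mathbb V^{R+1}$ is a linear bijection. This proves stationarity and uniformity. It also shows that the state is uniform conditionally on all the $h$'s.

Fix a time, an event concerning the outputs up to that time, and an event concerning the later outputs. Their conditional probabilities given the $h$'s depend on disjoint sets of $h$'s, and so are independent. It suffices to bound their conditional covariance. We condition on the $h$'s in Steps 1–3.

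*Step 1: representation of the future.* Call the present entries $b_1,\dots,b_R$ old. Each later state consists of $k$ new entries followed by $R-k$ old entries in their original order. While $k<R$, a step with $h\le k$ merely recombines the new entries invertibly. A step with $h>k$ increases $k$ by one; call it an advance.

Let $y_1,\dots,y_R$ be the outputs at the $R$ advances. If the $k$th advance has $h\le R$, let $\sigma(k)$ be the original index of the old entry that it removes. Otherwise put $\sigma(k)=R+k$, and name the fresh vector $b_{R+k}$. In the latter case the last old entry is discarded. Complete the list to independent uniform vectors $b_1,\dots,b_{2R}$.

The new entries before advance $k$ are an invertible linear transform of $y_1,\dots,y_{k-1}$. Therefore
$$y_k=\sum_{l<k}z_{kl}y_l+\sum_{i\le2R}u_k(i)b_i.$$
Here $u_k(\sigma(k))=1$. The $z_{kl}$, and the coordinates of $u_k$ at surviving old indices below $\sigma(k)$, are independent fair bits. The other coordinates of $u_k$ vanish.

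This conditional law does not depend on the bits used at non-advancing steps. Hence the future is a function of $y=(y_1,\dots,y_R)$ and of randomness independent of $y$ and the past. The covariance to be bounded has the form
$$\operatorname{Cov}\{\phi(b_1,\dots,b_R),\psi(y)\},\qquad0\le\phi,\psi\le1.$$
Moreover, $y=(b_1,\dots,b_{2R})\Lambda$, where $\Lambda=(u_1,\dots,u_R)Z$ and $Z$ is an independent uniform upper unitriangular matrix. The matrix $\Lambda$ is injective, because the last nonzero positions $\sigma(k)$ of the $u_k$ are distinct.

*Step 2: reduction to one row.* Identify $\mathbb F_2^R$ with the first $R$ coordinates of $\mathbb F_2^{2R}$. Define
$$\mathcal K(x,\eta)=P(\Lambda\eta=x),\qquad x,\eta\in\mathbb F_2^R\setminus\{0\}.$$
The characters of $\mathbb V^R$ are indexed by $e$-tuples of vectors in $\mathbb F_2^R$. With $\Lambda$ acting componentwise, the covariance equals
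$$\sum_{\mathbf x,\boldsymbol\eta\ne0}\hat\phi(\mathbf x)\hat\psi(\boldsymbol\eta)P(\Lambda\boldsymbol\eta=\mathbf x).$$
Let $\Phi_a(x)$ be the $\ell_2$ norm of $\hat\phi$ over tuples whose first nonzero component is the $a$th and equals $x$. Define $\Psi_a(\eta)$ in the same way. Since $\Lambda$ is injective, it preserves the position of the first nonzero component. The Cauchy–Schwarz inequality for each fixed $\Lambda$, followed by Parseval's identity, gives
$$|\operatorname{Cov}(\phi,\psi)|\le\sum_a\sum_{x,\eta}\Phi_a(x)\mathcal K(x,\eta)\Psi_a(\eta)\le\tfrac14\|\mathcal K\|_{2\to2}.\tag{3.6}$$

*Step 3: the entries of $\mathcal K$.* Let the last nonzero positions of $x$ and $\eta$ be $i$ and $j$. Put
$$D_{ij}=\#\{k\le j:\sigma(k)\le i\},\qquad\Delta_{ij}=i+j-2D_{ij}.$$
The vector $\Lambda\eta$ has the law of $\sum_{k\le j}z_ku_k$, where $z_j=1$ and the other $z_k$ are independent fair bits. For this sum to equal $x$, all $j-D_{ij}$ coefficients with $\sigma(k)>i$ must vanish. There must also be $k_*\le j$ with $\sigma(k_*)=i$ and $z_{k_*}=1$.

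The coordinates below $i$ then determine $i-1$ further independent fair bits, once all other bits are fixed. Indeed, $u_l(\sigma(k))=0$ for $l>k$. Thus the coordinates $\sigma(k)<i$ with $k<k_*$ determine the corresponding $z_k$ successively. Every other index below $i$ survives until advance $k_*$, because only last entries are discarded. These coordinates determine the free bits of $u_{k_*}$. Hence
$$\mathcal K(x,\eta)\le2^{D_{ij}-i-j+1}\mathbf 1\{D_{ij}\ge1\}.$$
The block of $\mathcal K$ indexed by $(i,j)$ has size $2^{i-1}\times2^{j-1}$. Summing the norms of the blocks gives
$$\|\mathcal K\|_{2\to2}\le\sum_{i,j\le R}2^{-\Delta_{ij}/2}\mathbf 1\{D_{ij}\ge1\}.\tag{3.7}$$

*Step 4: averaging over the $h$'s.* Fix $i,j$, and call advance $k$ a hit if $\sigma(k)\le i$. Given the earlier advances, its value of $h$ has the original law conditioned on $h\ge k$. Each value not exceeding $R$ has conditional probability at most $1/(24t)$. A hit therefore has conditional probability at most $(i-D_{i,k-1})/(24t)$.

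Suppose that $D_{ij}\ge1$ and $\Delta_{ij}\le t$. A hit among the first $j$ advances requires $24t<h<i+j$. Since $|i-j|\le t$, we have $j\ge2t$. At least $t$ of the advances $j-2t+1,\dots,j$ are hits, and $i-D_{i,k-1}\le3t$ at each of them. Consequently,
$$P(D_{ij}\ge1,\ \Delta_{ij}\le t)\le\binom{2t}t8^{-t}\le2^{-t}.$$
By (3.7), $E\|\mathcal K\|_{2\to2}\le R^2(2^{-t/2}+2^{-t})$. Now (3.6) proves the lemma. □

## 4. Proofs of main results

### 4.1. Proof of Theorem 2.2

For the upper bound, apply Lemma 3.2 with accuracy $\varepsilon/2$ to the comparisons involving the true density, and then apply Lemma 3.3. Since $T(N,\varepsilon/2)\le T(N,\varepsilon)+2$ and $\eta$ is arbitrary, the upper bound follows.

For the lower bound, put $\gamma=3\varepsilon$ and $f_v=1+\gamma r_v$. Construct a law $P_v$ by taking the following independent sequences of signs:

- $(\xi_i^v)_i$ is independent with mean $\gamma$;
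- $(\xi_i^w)_i$, for $w\le N$ and $w\ne v$, is a copy of the sequence in Lemma 3.4;
- $(\xi_i^w)_i$, for $w>N$, is independent and fair.

Set $X_i=\sum_w2^{-w}(1-\xi_i^w)/2$. This sequence is stationary and pairwise independent, with density $f_v$. For independent pairs $(U_w,V_w)$, the maximal correlation of $(U_w)_w$ and $(V_w)_w$ is the supremum of the individual maximal correlations [21]. Hence (A2) holds.

Suppose that $n$ observations suffice for accuracy $\varepsilon$. Then so do $n'=\max(n,L)$ observations. Let $P_0$ be the law in which all of the first $N$ sign sequences come from Lemma 3.4. On the first $n'$ observations, $P_v\le P_0/\pi_{n'}$.

Since $\|f_v-f_w\|_1=3\varepsilon$ for $v\ne w$, the events $\{\|\hat f-f_v\|_1\le\varepsilon\}$ are disjoint. Summing their probabilities gives $3N/4\le1/\pi_{n'}$. By (3.3),
$$\lg^2L+\frac2{\lambda'}\lg N\le(\lg n'+C)^2.\tag{4.1}$$

The estimator also distinguishes independent samples from $f_1$ and $f_2$ with both error probabilities at most $1/4$. Their Kullback–Leibler divergence is at most $8\gamma^2$ per observation. Pinsker's inequality gives $n\ge c\gamma^{-2}$, and hence $n'\le Cn$.

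Finally, $\lg L\ge\lg\varepsilon^{-2}-4$. Thus (4.1) yields
$$\lg n\ge\sqrt{\lambda/\lambda'}\;T-C.$$
Let $T\to\infty$ and then $\lambda'\downarrow\lambda$. □

### 4.2. Proof of Corollary 2.3

Apply Lemmas 3.2 and 3.3 to an $\varepsilon$-net of size $N$. The error is at most $5\varepsilon$ with probability $3/4$ once $\lg n\ge(1+o(1))T(N,\varepsilon)$. For (1), take $\varepsilon=C(\ln n)^{-2s}$ with $C$ large. For (2), use
$$T(N,\varepsilon)\le\big(\sqrt{4+2h/\lambda}+o(1)\big)\lg(1/\varepsilon).$$

For sharpness, let $\mathcal F=\bigcup_{j\ge1}\mathcal R(N_j,\varepsilon_j)$. Take $(N_j,\varepsilon_j)=(2^j,j^{-s}/4)$ in (1), and $(N_j,\varepsilon_j)=(\lceil2^{hj^2}\rceil,2^{-j-1})$ in (2). The uniform density, together with the members having $3\varepsilon_j>\varepsilon$, is an $\varepsilon$-net of the required size.

Apply the lower bound of Theorem 2.2 with $j=\lceil\lambda\lg^2n\rceil$ in (1). In (2), use $j=\lceil(1+\eta)\lg n/\sqrt{4+2h/\lambda}\rceil$ for arbitrary fixed $\eta>0$. In both cases $e_n(\mathcal F)\ge\varepsilon_j$ for large $n$. □

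### 4.3. Proof of Theorem 2.5

Replace each observation by its bin label, and omit bins of probability zero. Let $\mu$ be the marginal law, and write $\mu(g)=\sum_x\mu(x)g(x)$. Put
$$K=G^{1/9},\qquad L=\lceil K^6\ln N\rceil.$$
We may assume that $K$ is large, since otherwise (2.2) is trivial.

*Step 1: a sparse subsample rarely predicts sharply.* Let $S\subset\{1,\dots,L\}$ contain each index independently with probability $\tau$, independently of the data. Let $p_t$ be the conditional density of $X_t$ with respect to $\mu$, given the sampled indices and observations before $t$. Define $q_t$ in the same way, using those after $t$.

Write $\mathsf H$ for Shannon entropy and $I$ for mutual information. For a fixed set $S$, put $D(S)=|S|\mathsf H(X_1)-\mathsf H(X_S)$. The chain rule, applied in either direction, gives
$$ED(S)=\tau F(\tau),\qquad F(\tau)=\sum_tE\ln p_t(X_t)=\sum_tE\ln q_t(X_t)\in[0,L\ln m].$$
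Since $D(S\cup\{t\})-D(S\setminus\{t\})=I(X_t;X_{S\setminus\{t\}})$, differentiation gives
$$F(\tau)+\tau F'(\tau)=\sum_tE_S\,I(X_t;X_{S\setminus\{t\}}).\tag{4.2}$$
This is the identity behind the area theorem for erasure channels [2].

Let $U=\sqrt{p_t(p_t\wedge K)}$ and $V=\sqrt{q_t(q_t\wedge K)}$. Their squared norms in $L_2(\mu)$ are at most $K$. Given $S$, their expectations are at most 1 pointwise. Let $d_t$ be the distance from $t$ to the nearest sampled index on its left, with $\alpha(d_t)=0$ if there is none. Lemma 3.1 gives, for $\tau\le1/K$,
$$E\mu(UV)\le1+8K\,E\alpha(d_t)\le1+8K\tau\sum_{k\ge1}\alpha(k)\le C.$$
The variational inequality for relative entropy and Jensen's inequality now imply
$$E_S\,I(X_t;X_{S\setminus\{t\}})\ge E\ln\{U(X_t)V(X_t)\}-C.\tag{4.3}$$

Since $x\ln x\ge-1$,
$$E\ln(p_t(X_t)\wedge K)\ge(\ln K)\,E\mu(p_t\mathbf 1\{p_t>K\})-1,\qquad E\ln(q_t(X_t)\wedge K)\ge-1.$$
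Put $\vartheta(\tau)=L^{-1}\sum_tE\mu(p_t\mathbf 1\{p_t>K\})$. On substituting (4.3) into (4.2), the term $F(\tau)$ cancels, leaving
$$\tau F'(\tau)\ge L\{\tfrac12\vartheta(\tau)\ln K-C\}.$$
Integrate against $d\tau/\tau$ over $[K^{-2},K^{-1}]$. For some $\tau$ in this interval,
$$\vartheta(\tau)\le\frac{2\ln m}{\ln^2K}+\frac C{\ln K}.\tag{4.4}$$
Fix this $\tau$.

*Step 2: a bounded substitute for the histogram.* For $|g|\le1$, the variables
$$\mathbf 1\{t\in S\}g(X_t)-\tau\mu(p_tg)$$
are bounded martingale differences in the filtration of the subsample. The variables $(\mathbf 1\{t\in S\}-\tau)g(X_t)$ are bounded, independent and centered given the data. Apply the Azuma–Hoeffding maximal inequality to both families and subtract. This gives
$$E\max_v\Big|\frac1L\sum_{t\le L}\{g_v(X_t)-\mu(p_tg_v)\}\Big|\le\frac C\tau\sqrt{\frac{\ln N}L}\le\frac CK.$$
Define $\nu=L^{-1}\sum_tE_S(p_t\wedge K)$. It depends only on $X_1,\dots,X_L$ and satisfies $\|\nu\|_{L_2(\mu)}^2\le K$. By Jensen's inequality,
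$$E\max_v\Big|\frac1L\sum_{t\le L}g_v(X_t)-\mu(\nu g_v)\Big|\le\zeta:=\vartheta(\tau)+\frac CK.\tag{4.5}$$
Taking the expectation inside also gives $\max_v|\mu(g_v)-\mu(g_vE\nu)|\le\zeta$.

*Step 3: averaging over blocks.* Divide the sample into $J=\lfloor n/L\rfloor\ge K^3/3$ blocks of length $L$. Dropping the remainder changes each average by at most $C/K^3$. Let $\nu_1,\dots,\nu_J$ be the versions of $\nu$ in these blocks. By Lemma 3.1,
$$E\Big\|\frac1J\sum_{j\le J}(\nu_j-E\nu)\Big\|_{L_2(\mu)}^2\le\frac{CK}J\le\frac C{K^2}.$$
Together with (4.5), this bounds the left side of (2.2) by $2\zeta+C/K$. Now (4.4) proves (2.2).

Finally, apply Lemma 3.3 with ordinary sample averages. The comparison functions are constant on the bins, so these averages depend only on the bin counts. Markov's inequality and (2.2) give (2.3). □

### 4.4. Proof of Theorem 2.6

For $\theta\ne0$, apply Lemma 3.5 in the hyperplane $\theta^\perp\subset\mathbb F_2^d$, with
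$$t=\lceil\sqrt d\rceil,\qquad R=\lfloor d/2\rfloor.$$
Cut the time axis between consecutive indices independently with probability $\pi=2^{-t/(4\lambda)}$. Use an independent stationary copy of the output sequence on each piece.

Given the cuts, a past event and a future event at distance $k$ are independent if a cut separates them. Otherwise their covariance is at most $R^22^{-t/2}$ in absolute value. Their conditional probabilities depend on disjoint sets of cuts. Hence, for large $d$,
$$\alpha(k)\le R^22^{-t/2}e^{-\pi k}\le Cd^22^{-t/4}k^{-\lambda}\le Ak^{-\lambda}.$$

Keep each output independently with probability $\gamma$, and otherwise replace it by a uniform vector in $\mathbb F_2^d$. Then choose $X_i$ uniformly in the dyadic bin having that vector as its first $d$ digits. These independent randomizations do not increase the mixing coefficients. The resulting law $P_\theta$ satisfies (A1)–(A2) with density $f_\theta=1+\gamma w_\theta$.

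Let $\Omega_n$ be the event that the first $n$ steps contain no cut and no value $h=R+1$. Then
$$P_\theta(\Omega_n^c)\le n\{\pi+e^{1-R/(24t)}\},$$
which tends to zero for $n\le2^{c\sqrt d}$ when $c$ is small.

On $\Omega_n$, the sample is a function of the initial state and auxiliary randomness. Neither this function nor the law of the auxiliary randomness depends on $\theta$. The law of the initial state is at most $2^R$ times the uniform law on $(\mathbb F_2^d)^R$.

Distinct densities $f_\theta$ are at $L_1$ distance $\gamma$, so their success events are disjoint. Therefore every estimator satisfies
$$\frac1{2^d-1}\sum_{\theta\ne0}P_\theta(\|\hat f-f_\theta\|_1\le\gamma/3)\le\frac{2^R}{2^d-1}+o(1)\longrightarrow0,$$
uniformly in $\gamma$. This proves the lower bound. The matching order for $\gamma=1$ follows from Theorem 2.2. □

### 4.5. Proof of Corollary 2.7

The class $\mathcal B_s$ contains $\mathcal W(d,d^{-s})$. Theorem 2.6, with $d=\lceil C\lg^2n\rceil$, gives the lower bound.

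For the upper bound, suppose that all coefficients $c_\theta=Ew_\theta(X_1)$ with $|\theta|\le d$ are estimated to within $\delta=n^{-1/4}$. Keep the estimates exceeding $2\delta$ in absolute value, and set all other nonconstant coefficients to zero. For $|\theta|\le d$, the resulting error is at most $\min(3\delta,|c_\theta|)$. Parseval's identity and the definition of $\mathcal B_s$ give
$$\|\hat f-f\|_1\le\sqrt{3\delta}+d^{-s}.$$

Under (A1)–(A2), Lemma 3.2 supplies these estimates with $d=\lfloor(\lambda/8)\lg^2n\rfloor$, since $T(2^d,\delta)\le(\lg n)/\sqrt2$. For independent samples, Hoeffding's inequality supplies them with $d=\lfloor n^{1/4}\rfloor$. Both upper bounds follow. □
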